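# Estimating the effective conductivity of a random medium from spatial samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the homogenized tensor of a random scalar conductor in dimension $d\ge2$ from Poisson locations whose intensity is a known dose times the local conductivity. The unknown law of the medium is stationary with unit range of dependence, and its realizations are uniformly positive and bounded in $C^s$. Suppose a cube of $N$ cells receives a dose per cell that is at least a fixed positive power of $N$. We determine the exact order of the minimax risk for every nonzero symmetric tensor contrast. The rate has infinitely many elbows: for each $k\ge2$, correlations of order $k$ set the rate on a range of doses.

With total dose $n$, the best uniform exposure has risk of order $n^{-4s/(8s+d)}$. A dose that decays polynomially from the center does better. For $s<d/4$ it attains $n^{-4s/(4s+d)}$, which is optimal among all preassigned cellwise doses and equals the rate for a single periodic cell. For $s\ge d/4$ the optimal exponent is $1/2$.

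## 1 Random cell problem and statistical results

A periodic conductor is determined by one cell, so every observation can be spent on resolving that cell. For locations sampled in proportion to a positive periodic $C^s$ conductivity, Schubr [14] found the minimax rate $n^{-\min(1/2,\,4s/(4s+d))}$ for the effective tensor. A disordered material has no such cell. A small specimen is unrepresentative, while a large one is poorly resolved by the same number of observations. We determine the cost of this conflict and show how to distribute the observations to avoid it.

Fix $d\ge2$, $s>0$, $0<m<1<M$ and $B>\|1\|_{C^s}$, all known. The ratio $M/m$ is arbitrary. At integer $s$, the $C^s$ norm bounds the derivatives of order at most $s$. Let $\mathcal P_s$ consist of the laws of random functions $f$ on $\mathbb R^d$ such that:

- the law is invariant under $\mathbb Z^d$ translations;
- restrictions of $f$ to sets at distance at least one are independent;
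- $m\le f\le M$ and $\|f\|_{C^s(\mathbb R^d)}\le B$ almost surely.

The periodic media of [14] are deterministic members of this class. With $\square=[0,1)^d$, the homogenized tensor of $P\in\mathcal P_s$ is defined by

$$e^\top K_Pe=\inf_\phi\ \mathbb E\int_\square f|e+\nabla\phi|^2, \tag{1}$$

where $\phi$ ranges over stationary fields with $\mathbb E\|\phi\|_{H^1(\square)}^2<\infty$.

An *exposure* is a deterministic summable family $\boldsymbol\lambda=(\lambda_z)_{z\in\mathbb Z^d}$ of nonnegative doses. One realization $f$ is drawn from $P$. Given $f$, we observe a Poisson process with intensity $\lambda_zf(x)$ on the cell $z+\square$. The expected number of locations is comparable to the total dose $\sum_z\lambda_z$. For a fixed nonzero real symmetric matrix $\mathsf C$, put

$$R(\boldsymbol\lambda)=\inf_{\widehat T}\sup_{P\in\mathcal P_s}\big(\mathbb E_P|\widehat T-\operatorname{tr}(\mathsf CK_P)|^2\big)^{1/2}.$$

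A *uniform* exposure gives dose $\lambda$ to each cell of a cube of $N=L^d$ cells, and zero dose elsewhere. Write $R(N,\lambda)$ for its risk, and set

$$D_k=2sk+d(k-1),\qquad r_k=(N\lambda^k)^{-ks/D_k}.$$

**Theorem 1.** *Fix $\theta>0$. Uniformly over $N=L^d$ and $\lambda\ge N^\theta$,*

$$R(N,\lambda)\asymp N^{-1/2}+\sup_{k\ge2}r_k .$$

To locate the elbows, take $\lambda=N^\theta$ and define the decreasing sequence

$$\theta_1=\frac d{8s},\qquad \theta_k=\frac d{2sk(k+1)+d(k^2-k-1)}\quad(k\ge2).$$

For $N>1$ and $k\ge2$, the inequality $r_k\ge r_{k+1}$ is equivalent to $\theta\ge\theta_k$. Also $r_2\le N^{-1/2}$ exactly when $\theta\ge\theta_1$. Thus the rate is $N^{-1/2}$ for $\theta\ge\theta_1$, and it is $r_k$ for $\theta_k\le\theta\le\theta_{k-1}$. When $N=1$, every $r_k$ with $k\ge3$ is at most $r_2$. This is consistent with the single elbow of the periodic problem.

**Theorem 2.** *Let the total dose be at most $n\ge1$. The smallest risk of a uniform exposure has order $n^{-4s/(8s+d)}$, attained with $N\asymp n^{8s/(8s+d)}$. Let $R_n^*$ be the infimum of the risk over all exposures. If $s<d/4$, then*

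$$R_n^*\asymp n^{-4s/(4s+d)}.$$

*This order is attained by $\lambda_z=c_\beta n(1+|z|)^{-d\beta}$ for any fixed $1<\beta<(4s+d)/(8s)$, where $c_\beta$ normalizes the total dose. If $s\ge d/4$, then $n^{-1/2}\lesssim R_n^*\lesssim_\epsilon n^{-1/2+\epsilon}$ for every $\epsilon>0$.*

Randomness of the medium therefore costs a power of $n$ under uniform exposure, at every smoothness. A graded exposure recovers the periodic exponent. For $d=3$ and $s=1/2$, it improves the risk from $n^{-2/7}$ to $n^{-2/5}$. All lower bounds use laws with $\mathbb Ef(x)\equiv1$, so knowledge of the mean changes none of these rates. We do not determine the subpolynomial factor in $R_n^*$ for $s\ge d/4$, or the risk of uniform exposure at subpolynomial doses.

When the coefficient is observed exactly, accuracy $N^{-1/2}$ is known from quantitative homogenization [7, 8, 12]. For smooth integral functionals of one density, the quadratic term sets the rate below the root-sample threshold [4, 5, 10], as it does in [14]. A related tradeoff between the number of subjects and the sampling depth is studied for function estimation in [9].

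Our estimator uses higher-order corrections with mixed resolutions, following [10, 13, 14]. Their variance must be controlled on growing domains, where local elliptic regularity does not give uniform constants. For this we use the large-scale estimate of Armstrong and Daniel [1].

## 2 A window functional and its resolvent expansion

For the upper bounds, diagonalizing $\mathsf C$ reduces the target to $T=e^\top K_Pe$ with $|e|=1$. Write $\|X\|_{\mathbb P}=(\mathbb E|X|^2)^{1/2}$. For a set $S$, let $\langle u\rangle_S$ be the spatial average and $\|u\|_{\nu,S}=\langle|u|^\nu\rangle_S^{1/\nu}$. Constants are uniform in the law of the medium.

Call a field $g$ *admissible* if it is $\mathbb Z^d$-stationary, takes values in $[m/2,2M]$, and has range of dependence at most a fixed large $R_0=R_0(d)$. Denote its tensor (1) by $K_g$. We use two published estimates, which apply to admissible fields after an integer dilation.

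First, let $v$ solve $\partial_tv=\operatorname{div}(g\nabla v)$ with $v(0)=\operatorname{div}(ge)$. Then

$$\|v(t)\|_\infty\lesssim t^{-1/2},\qquad \sup_x\big(\mathbb E|v(t,x)|^4\big)^{1/4}\lesssim t^{-1/2}(1+t)^{-d/4}. \tag{2}$$

The first bound is deterministic and follows from the Nash–Aronson and Caccioppoli inequalities. The large-time decay is [2, Theorem 9.1].

Second, suppose also that $g$ has a deterministic $C^s$ bound. Fix $\nu>2$. For $z\in\mathbb Z^d$ and all sufficiently large $R$, there is a random variable $Y_z$, with every moment bounded uniformly in $R$ and $z$, such that

$$\|\nabla u\|_{\nu,B_R(z)}\le Y_z\big(\|\nabla u\|_{2,B_{4R}(z)}+\|G\|_{2\nu,B_{4R}(z)}\big) \tag{3}$$

for all solutions of $-\operatorname{div}(g\nabla u)=\operatorname{div}G$ in $B_{4R}(z)$. With unit-scale quadratic averages on the left, this is the linear case of [1, Theorem 1.1]. The local $W^{1,\nu}$ estimate for Hölder coefficients [3] removes those averages.

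Consider a cube of side $L\ge L_0$, where $L_0$ is a large constant. Let $V$ and $U$ be the concentric cubes of sides $L/2$ and $L/4$. Choose a smooth $\eta$, supported in the concentric cube of side $L/8$, with

$$|\eta|+L|\nabla\eta|\lesssim1,\qquad \sum_{z\in\mathbb Z^d}\eta(x+z)=|U|.$$

Convolving a rescaled bump with $\mathbf 1_\square$ gives such a function. Let $\ell\asymp L^{(d+1)/(d+2)}$ be a power of two, and put $c_i=(-1)^{i+1}\binom di$ for $1\le i\le d$, so that $\sum_ic_i=1$. For a coefficient $g$ on $V$, define

$$T_L(g)=\sum_{i=1}^dc_i\big\langle\eta\,ge\cdot(e+\nabla u_i)\big\rangle_U,$$

where $u_i\in H_0^1(V)$ solves $i\ell^{-2}u_i=\operatorname{div}(g(e+\nabla u_i))$. This is a form of the extrapolated massive approximation used in [7].

We claim that if $g$ is admissible, and $\widetilde g$ takes values in $[m/2,2M]$ and equals $g$ on $U$, then

$$\|T_L(\widetilde g)-e^\top K_ge\|_{\mathbb P}\lesssim L^{-d/2}. \tag{4}$$

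To prove this, let $\phi_\mu=\int_0^\infty e^{-\mu t}v(t)\,dt$ for $0<\mu\le d$. It is the stationary solution of $\mu\phi_\mu=\operatorname{div}(g(e+\nabla\phi_\mu))$. By the deterministic part of (2) and Caccioppoli's inequality, its $H^1$ norm on each cell is $O(\mu^{-1/2})$.

If $\mu u=\operatorname{div}(g\nabla u)$ in $B_R(z)$ with $R\ge2d$, then

$$\|u\|_{H^1(z+\square)}\lesssim\mu^{-1/2}e^{-c\sqrt\mu R}\|u\|_{L^2(B_R(z))}. \tag{5}$$

This follows by testing with $\chi^2e^{-2c\sqrt\mu|x-z|}u$, where $\chi$ is a cutoff varying in the outer unit shell and $c$ is small. By (5), we may replace the Dirichlet solutions for $\widetilde g$ by $\phi_{i/\ell^2}$ at cost $O(L^Ce^{-cL/\ell})$. It remains to estimate $I_\ell$, where for $\rho\ge1$

$$\psi_\rho=\sum_ic_i\phi_{i/\rho^2},\qquad F_\rho=g(e+\nabla\psi_\rho),\qquad I_\rho=\langle\eta\,e\cdot F_\rho\rangle_U.$$

The quantity $\mathbb E\int_\square ge\cdot(e+\nabla\phi_\mu)$ is the minimum in (1) after $\mu\phi^2$ is added to the integrand. Hence $\mathbb EI_\rho\to e^\top K_ge$ as $\rho\to\infty$.

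Put $\delta_\rho=\psi_{2\rho}-\psi_\rho$ and $w_\rho=\operatorname{div}F_\rho$. The choice of the $c_i$ gives

$$\psi_\rho=\int_0^\infty\big[1-(1-e^{-t/\rho^2})^d\big]v(t)\,dt,\qquad w_\rho=\int_0^\infty\partial_t\big[(1-e^{-t/\rho^2})^d\big]v(t)\,dt.$$

In the norm $\|u\|_*=(\mathbb E\|u\|_{L^2(\square)}^4)^{1/4}$, estimate (2) and Caccioppoli's inequality at unit scale yield

$$\|\psi_\rho\|_*+\|F_\rho\|_*\lesssim\log2\rho,\qquad \|\delta_\rho\|_*+\|\nabla\delta_\rho\|_*\lesssim\rho^{1-d/2},\qquad \|w_\rho\|_*\lesssim\rho^{-1-d/2}.$$

Since $\operatorname{div}(g\nabla\delta_\rho)=w_{2\rho}-w_\rho$, we have

$$ge\cdot\nabla\delta_\rho=\operatorname{div}\big(\delta_\rho F_\rho-\psi_\rho g\nabla\delta_\rho\big)+\psi_\rho(w_{2\rho}-w_\rho)-\delta_\rho w_\rho. \tag{6}$$

Integrate (6) against $\eta$ and move the divergence onto $\eta$. That term has expectation zero, because $\sum_z\nabla\eta(x+z)=0$. Using $d\ge2$ for the last product, we obtain

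$$|\mathbb E(I_{2\rho}-I_\rho)|\lesssim\rho^{-1-d/2}\log2\rho.$$

Summing over dyadic $\rho\ge\ell$ bounds the bias of $I_\ell$ by $O(L^{-(d+1)/2}\log L)$.

For the variance, split the same integral by cells, so that $I_{2\rho}-I_\rho=|U|^{-1}\sum_zZ_z$. There are $O(L^d)$ terms, and

$$\|Z_z\|_{\mathbb P}\lesssim\varepsilon_\rho:=\rho^{-d/2}(\rho/L+1/\rho)\log2\rho.$$

By (5), replacing $g$ by one outside $B_R(z)$ changes $Z_z$ by $O(\rho^Ce^{-cR/\rho})$. Finite range of dependence therefore gives

$$|\operatorname{Cov}(Z_z,Z_{z'})|\lesssim\min\big(\varepsilon_\rho^2,\ \rho^Ce^{-c|z-z'|/\rho}\big).$$

The sum over $z'$ is $O(\varepsilon_\rho^2(\rho\log2\rho)^d)$. Hence the standard deviation of $I_{2\rho}-I_\rho$ is at most

$$CL^{-d/2}(\rho/L+1/\rho)(\log2\rho)^{1+d/2}.$$

These bounds sum to $O(L^{-d/2})$ over dyadic $\rho<\ell$. The same covariance argument gives $\operatorname{Var}I_1\lesssim L^{-d}$. This proves (4).

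We next expand $T_L$ around a coefficient $p$ with values in $[m,M]$. Fix one mass $\mu=i\ell^{-2}$. Define $\Gamma G=\nabla u$, where $u\in H_0^1(V)$ solves

$$\mu u-\operatorname{div}(p\nabla u)=\operatorname{div}G.$$

The operator $\Gamma$ is symmetric on $L^2(V)$, with norm at most $1/m$. Put $q=e+\Gamma(pe)$ and $q^*=\eta e+\Gamma(p\eta e)$.

In what follows, perturbations $b$ are restricted to $U$ and extended by zero. The electric field $q_b$ for $p+b$ satisfies $q_b=q+\Gamma(bq_b)$. By symmetry of $\Gamma$,

$$\big\langle\eta e\cdot((p+b)q_b-pq)\big\rangle_U=\langle q^*\cdot bq_b\rangle_U.$$

Define $\Lambda_k^L(b_1,\dots,b_k)$ by symmetrizing

$$\langle q^*\cdot b_1\Gamma b_2\cdots\Gamma b_kq\rangle_U$$

and summing over the masses with weights $c_i$. Its absolute value is at most $Cm^{-k}\prod_i\|b_i\|_\infty$. Iterating the equation for $q_b$ gives

$$\Big|T_L(p+\mathbf 1_Ub)-T_L(p)-\sum_{k=1}^{\bar k}\Lambda_k^L(b,\dots,b)\Big|\le C\big(\|b\|_{L^\infty(U)}/m\big)^{\bar k+1} \tag{7}$$

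whenever $m/2\le p+b\le2M$ on $U$. The constant is independent of $\bar k$.

Suppose now that $p$ is admissible and has a deterministic $C^s$ bound. For each $k$ there is a random variable $Y$, determined by $p$ and with moments bounded uniformly in $L$, such that for every slot $i$,

$$|\Lambda_k^L(b_1,\dots,b_k)|\le Y\|b_i\|_{2,U}\prod_{l\ne i}\|b_l\|_{4^k,U}. \tag{8}$$

The main step is the bound

$$\|\Gamma G\|_{\nu,U}\le Y'\|G\|_{2\nu,V}\qquad(\nu>2), \tag{9}$$

with $Y'$ of the same kind. Testing the equation for $u$ with truncations of $|u|^{2\nu-2}u$ gives $\mu\int|u|^{2\nu}\lesssim\int|G|^2|u|^{2\nu-2}$. Thus $\|u\|_{2\nu,V}\lesssim\ell\|G\|_{2\nu,V}$.

Cover $U$ by balls $B_\ell(z)$ whose eightfold dilates lie in $V$ and have bounded overlap. On $B_{4\ell}(z)$, integration in the first coordinate writes $\mu u=\operatorname{div}G_0$, with $\|G_0\|_{2\nu}\lesssim\ell^{-1}\|u\|_{2\nu}$ on that ball. Estimate (3) and Caccioppoli's inequality give

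$$\|\nabla u\|_{\nu,B_\ell(z)}\lesssim Y_z\big\||G|+|u|/\ell\big\|_{2\nu,B_{8\ell}(z)}.$$

Average the $\nu$th powers over the balls and apply Cauchy–Schwarz. This proves (9), with $(Y')^{2\nu}$ a constant times the average of the $Y_z^{2\nu}$.

To deduce (8), use symmetry of $\Gamma$ to write each ordered term as

$$\big\langle b_i\,(\Gamma b_{i-1}\cdots\Gamma b_1q^*)\cdot(\Gamma b_{i+1}\cdots\Gamma b_kq)\big\rangle_U.$$

Place $b_i$ in $L^2$ and the two fields in $L^4$. Then apply $\|\Gamma(bG)\|_{\nu,U}\le Y'\|b\|_{4\nu,U}\|G\|_{4\nu,U}$ repeatedly. The remaining norms of $q$ and $q^*$ are bounded by (9).

## 3 Corrections of every order and the uniform upper bound

For bounded $N$ a constant estimator suffices, so assume that $L$ is large. Split the points at random into $\bar k+1$ groups $\Pi_0,\dots,\Pi_{\bar k}$, where the fixed order $\bar k$ is chosen below. Given $f$, these are independent Poisson processes. We keep the symbol $\lambda$ for their dose, which changes only constants.

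The group $\Pi_0$ supplies a pilot. For the analysis, extend it to all of $\mathbb R^d$ with intensity $\lambda f$. Put $h_0=1/\lceil\lambda^{1/(2d)}\rceil$ and divide $z+[-1,1]^d$ into cubes $S$ of side $h_0$. Fix a countable set, dense in the supremum norm, of functions on $[-1,1]^d$ satisfying the bounds $m,M,B$. Among its translates by $z$, let $p_z$ be the first that minimizes

$$\max_S\Big|\langle p_z\rangle_S-\frac{\Pi_0(S)}{\lambda|S|}\Big|$$

to within $h_0$. Glue the $p_z$ with a smooth nonnegative partition of unity formed by integer translates of one function supported in $(-1,1)^d$.

The result $p$ takes values in $[m,M]$ and has a deterministic $C^s$ bound. The pair $(f,p)$ is stationary, with range of dependence bounded in terms of $d$. The restriction of $p$ to $V$ uses only observed points.

Write $a=f-p$. Each cube $S$ has conditional expected count of order $\sqrt\lambda$. Its normalized count is therefore within $\lambda^{-1/8}$ of $\langle f\rangle_S$, except with probability at most $2e^{-c\lambda^{1/4}}$. A union bound and the Hölder bounds give

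$$\|a\|_{L^\infty(U)}\lesssim\lambda^{-c_0},\qquad c_0=\min\Big(\frac18,\frac{\min(s,1)}{2d}\Big),$$

outside an event of probability $O(N\sqrt\lambda\,e^{-c\lambda^{1/4}})$. Choose $\bar k\ge1/(2c_0\theta)$. Since $a$ is bounded and $\lambda\gtrsim N^\theta$, estimates (4) and (7) imply

$$\Big\|T-T_L(p)-\sum_{k=1}^{\bar k}\Lambda_k^L(a,\dots,a)\Big\|_{\mathbb P}\lesssim N^{-1/2}. \tag{10}$$

Take a smooth kernel $\varphi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\varphi_J=J^d\varphi(J\cdot)$. Let $\Delta_1$ be convolution with $\varphi$, and let $\Delta_J$ be convolution with $\varphi_J-\varphi_{J/2}$ for $J=2,4,\dots$. Then $a=\sum_J\Delta_Ja$ and $\|\Delta_Ja\|_\infty\lesssim J^{-s}$.

A *block* is a dyadic tuple $\mathbf J=(J_1\ge\dots\ge J_k\ge1)$ with $k\le\bar k$. Let $X_{\mathbf J}^L$ be $\Lambda_k^L(\Delta_{J_1}a,\dots,\Delta_{J_k}a)$ multiplied by the number of distinct orderings of $\mathbf J$. Define

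$$\sigma_{\mathbf J}=\prod_{i=1}^kJ_i^{-s},\qquad A_j(\mathbf J)=J_1^{2s}\prod_{i=2}^jJ_i^{2s+d}\quad(1\le j\le k).$$

Then $|X_{\mathbf J}^L|\lesssim\sigma_{\mathbf J}$, and the sum in (10) equals $\sum_{\mathbf J}X_{\mathbf J}^L$.

Form $\widehat X_{\mathbf J}^L$ by replacing the $i$th argument with $\Delta_{J_i}(\lambda^{-1}\Pi_i-p)$. Its error satisfies

$$\|\widehat X_{\mathbf J}^L-X_{\mathbf J}^L\|_{\mathbb P}^2\lesssim\frac1{N\lambda}\prod_{i=2}^k\Big(J_i^{-2s}+\frac{J_i^d}\lambda\Big)\lesssim\sigma_{\mathbf J}^2\max_{j\le k}\frac{A_j}{N\lambda^j}. \tag{11}$$

To prove the first inequality, condition on $(f,p)$. Expand each argument as $\Delta_{J_i}a$ plus centered noise, and consider a term with at least one noisy slot. The noises are independent and the form is linear in each. Its second moment therefore depends only on their covariances, and we may replace them one at a time by Gaussian fields with the same covariances.

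Let $i$ be the first noisy slot. With the other slots fixed, (8) represents the term as $\langle Gb_i\rangle_U$, where

$$\|G\|_{2,U}\le Y\prod_{l\ne i}\|b_l\|_{4^k,U}.$$

Its variance in slot $i$ is

$$\frac1{\lambda|U|^2}\int f\,|\Delta_{J_i}^*(\mathbf 1_UG)|^2\lesssim\frac{\|G\|_{2,U}^2}{N\lambda}.$$

Every other noisy slot has pointwise variance $O(J_l^d/\lambda)$. Since it is Gaussian, it satisfies $\mathbb E\|b_l\|_{4^k,U}^2\lesssim J_l^d/\lambda$. Each deterministic slot contributes $O(J_l^{-2s})$. If $i>1$, use $J_1^{-2s}\le J_i^{-2s}$. Averaging $Y^2$ proves the first inequality in (11).

The second inequality holds because the indices $i\ge2$ with $J_i^{2s+d}>\lambda$ form an initial segment. The proof applies at any dose of the correction groups, whatever dose was used for the pilot.

We also need a summation bound. For fixed $j\le k$, $x>0$, $0<\kappa\le js/D_j$ and $\alpha>\kappa$,

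$$\sum_{\mathbf J\text{ of length }k}\sigma_{\mathbf J}\min(1,A_j/x)^\alpha\lesssim x^{-\kappa}. \tag{12}$$

The indices after $j$ contribute a convergent geometric sum. For the others, write $J_i=2^{-y_i}J_1$ with $y_i\ge0$, and put $y=y_2+\dots+y_j$. Then $A_j=J_1^{D_j}2^{-(2s+d)y}\ge1$, and

$$\prod_{i\le j}J_i^{-s}=A_j^{-js/D_j}\,2^{-sdy/D_j}\le A_j^{-\kappa}\,2^{-sdy/D_j}.$$

For fixed $y_2,\dots,y_j$, the values of $A_j$ form a geometric progression. The sum of $A_j^{-\kappa}\min(1,A_j/x)^\alpha$ along it is $O(x^{-\kappa})$. The remaining factor is summable over the $y_i$, which proves (12).

The estimator is $T_L(p)$ plus the sum of $\widehat X_{\mathbf J}^L$ over the finitely many blocks with $A_j\le N\lambda^j$ for all $j$. By (10) and (11), its error is at most a constant times

$$N^{-1/2}+\sum_{\mathbf J}\sum_j\sigma_{\mathbf J}\min\Big(1,\frac{A_j}{N\lambda^j}\Big)^{1/2}.$$

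For $j\ge2$, apply (12) with $\alpha=1/2$ and $\kappa=js/D_j<1/2$. This gives $O(r_j)$. For $j=1$, take $\kappa=1/(2+2\theta)$, which gives $O(N^{-1/2})$. The upper bound in Theorem 1 follows.

## 4 Oriented lower bounds of every order

We prove that for every exposure and each fixed $k\ge2$,

$$R(\boldsymbol\lambda)\gtrsim_k\Big(1+\sum_z\lambda_z^k\Big)^{-ks/D_k},\qquad R(\boldsymbol\lambda)\gtrsim\Big(1+\sum_z\min(1,\lambda_z)\Big)^{-1/2}. \tag{13}$$

The argument combines moment matching [11] with bumps aligned to an eigenvector of the contrast. Such an alignment is used at order two in [14].

Let $0\le\zeta\le1$ be a nonzero smooth bump supported within distance $1/4$ of the center of $\square$. For independent copies $\xi_z$ of a variable $\xi\in[-1,1]$, put $a=\sum_z\xi_z\zeta(\cdot-z)$. Write $K(t,\xi)$ for the tensor of $1+ta$, where $|t|\le1/2$. If $\xi$ and $\xi'$ have the same first $k-1$ moments, then

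$$K(t,\xi)-K(t,\xi')=t^k(\mathbb E\xi^k-\mathbb E\xi'^k)H_k(\zeta)+O(|t|^{k+1}), \tag{14}$$

where

$$H_k(\zeta)=\int_{\mathbb R^d}\zeta(\Gamma_0\zeta)^{k-1}I.$$

Here $\zeta$ acts by multiplication, and $\Gamma_0$ is the Fourier multiplier $-\vartheta\vartheta^\top/|\vartheta|^2$.

To prove (14), add the mass $\mu$ in (1). The operator $\Gamma_\mu=\nabla(\mu-\Delta)^{-1}\operatorname{div}$ is a contraction on stationary square-integrable fields. The massive tensor is therefore

$$I+\sum_{j\ge1}t^j\,\mathbb E\int_\square a(\Gamma_\mu a)^{j-1}I,$$

with coefficients of norm at most one. Expand each $a$ into bumps. The resulting sums converge absolutely, because the kernel of $\Gamma_\mu$ decays exponentially.

The coefficients of order below $k$ agree for $\xi$ and $\xi'$. At order $k$, the only term that differs has all bumps at the same site. Let $\mu\to0$ and use the strong convergence $\Gamma_\mu\to\Gamma_0$ on $L^2(\mathbb R^d)$ to obtain (14).

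We can choose $\zeta$ so that $\operatorname{tr}(\mathsf CH_k(\zeta))\ne0$. Take a unit eigenvector $e_0$ of $\mathsf C$ with nonzero eigenvalue. Let $\zeta_\epsilon$ be $\zeta$ compressed about the cell center by the factor $\epsilon$ in direction $e_0$. After this compression is undone by a change of variables, the multiplier converges boundedly and almost everywhere to $-e_0e_0^\top$. Thus

$$\epsilon^{-1}H_k(\zeta_\epsilon)\longrightarrow(-1)^{k-1}e_0e_0^\top\int\zeta^k.$$

Replace $\zeta$ by $\zeta_\epsilon$ for a sufficiently small fixed $\epsilon$.

Give $\xi$ mass $2^{-k}\binom kj$ at $(2j-k)/k$ for each even $j\in[0,k]$, and an additional mass $1/2$ at zero. Define $\xi'$ in the same way with odd $j$. A finite difference of order $k$ shows that their first $k-1$ moments agree and their $k$th moments differ. Both have mean zero. Compare the two laws of

$$f(x)=1+t\,a(x/h),\qquad t=\varrho h^s,\qquad h^{-1}=\Big\lceil\Big(1+\sum_z\lambda_z^k\Big)^{1/D_k}\Big\rceil.$$

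For small fixed $\varrho>0$, both laws belong to $\mathcal P_s$. Dilation preserves the homogenized tensor. By (14), their contrasts differ by at least $c\varrho^kh^{ks}$.

The observations in distinct cubes of the $h$-grid are independent. In such a cube inside $z+\square$, let $\mathcal L_u$ be the likelihood ratio at amplitude $\xi=u$, relative to $f=1$. The Poisson generating functional gives

$$\mathbb E_0\mathcal L_u\mathcal L_{u'}=\exp(\omega_zuu'),\qquad \omega_z=\lambda_zt^2h^d\int\zeta^2.$$

The atom at zero bounds each mixed likelihood ratio below by $1/2$. The divergence between the two mixtures in this cube thus satisfies

$$\chi^2\le2\sum_{j\ge1}\frac{\omega_z^j}{j!}\big(\mathbb E\xi^j-\mathbb E\xi'^j\big)^2. \tag{15}$$

Our choice of $h$ gives $\sum_zh^{-d}\omega_z^k\le\varrho^{2k}$. In particular $\omega_z\le1$, so (15) is $O(\omega_z^k)$. The divergence of the full observation laws is at most $\exp(C\varrho^{2k})-1$. For small $\varrho$, Le Cam's two-point inequality proves the first bound in (13).

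For the second bound, use the bump for $k=2$, with $h=1$ and a small fixed $t$. Let $\xi$ be symmetric on $\{-1,0,1\}$, with $\mathbb P(\xi\ne0)=\pi\in[1/4,1/2]$. By (14), the contrasts at the two endpoints differ. For every integer $Q\ge1$, some pair with $|\pi-\pi'|=1/(4Q)$ therefore has contrast gap at least $c/Q$.

The chi-square divergence of this pair in cell $z$ is $O(Q^{-2}\min(1,\lambda_z))$. For $\lambda_z\le1$ this follows from (15). For $\lambda_z>1$ it follows by revealing $\xi_z$. Taking $Q$ to be a large multiple of $(1+\sum_z\min(1,\lambda_z))^{1/2}$, rounded up, completes the proof of (13).

When $\lambda\ge N^\theta$, we have $r_k\le\lambda^{-ks/(2s+d)}\le N^{-1/2}$ for all $k\ge(2s+d)/(2s\theta)$. Only finitely many orders matter, so (13) completes the proof of Theorem 1.

For a uniform exposure with total dose at most $n$, (13) gives

$$R\gtrsim(1+N)^{-1/2}+(1+n^2/N)^{-2s/(4s+d)}\gtrsim n^{-4s/(8s+d)}.$$

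Theorem 1 matches this bound for the largest cube with $N\le n^{8s/(8s+d)}$ and dose $\lambda=n/N$. For an arbitrary exposure, use $\sum_z\lambda_z^2\le n^2$ and $\sum_z\min(1,\lambda_z)\le n$ in (13). This gives the remaining lower bounds in Theorem 2.

## 5 Graded exposure

Fine blocks need a high dose, but they have small amplitude and can be averaged over few cells. We therefore estimate each block in its own window. This follows the principle of multilevel Monte Carlo [6]. Nested windows are used in [8, 12] for the long length scales of a known coefficient. Here they handle the short scales of an unobserved one.

We first compare a block across two windows. Let $L_0\le L\le L_*$, and use the same pilot in both. Then

$$\|X_{\mathbf J}^L-X_{\mathbf J}^{L_*}\|_{\mathbb P}\lesssim\sigma_{\mathbf J}L^{-d/2}(\log L)^{2k}. \tag{16}$$

Let $|b|\le1$ be a field such that $(p,b)$ is stationary with range of dependence at most $R_0$. For $|t|\le m/2$, the field $p+tb$ is admissible. Applying (4) in both windows gives

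$$\|T_L(p+t\mathbf 1_Ub)-T_{L_*}(p+t\mathbf 1_{U_*}b)\|_{\mathbb P}\lesssim L^{-d/2}.$$

Use (7) to truncate both expansions at degree $l_0=k+\lceil d\log_2L\rceil$. Their difference is a polynomial in $t$ with norm $O(L^{-d/2})$ throughout $[-m/2,m/2]$. Pair it with any random variable of unit $L^2$ norm and apply Markov's derivative inequality for polynomials $k$ times. Its coefficient of $t^k$ satisfies

$$\|\Lambda_k^L(b,\dots,b)-\Lambda_k^{L_*}(b,\dots,b)\|_{\mathbb P}\lesssim l_0^{2k}L^{-d/2}.$$

Polarization with $b=c\sum_i\pm J_i^s\Delta_{J_i}a$, where again $a=f-p$, proves (16).

Now assume $s<d/4$ and put $\gamma=4s/(4s+d)<1/2$. Use the exposure in Theorem 2. The restriction on $\beta$ allows us to choose

$$2\gamma<2\alpha<\tau<1/\beta.$$

On a centered cube of $N$ cells, the dose is at least $cnN^{-\beta}$. After splitting the points into $\bar k+1$ groups, we can thin any group to a uniform dose of this order on that cube.

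Construct the pilot in a centered cube with $N_*=L_*^d\asymp n^\tau$ cells. The available dose has order $n^{1-\tau\beta}$, which is a positive power of $N_*$. For a sufficiently large fixed $\bar k$, (10) gives

$$\Big\|T-T_{L_*}(p)-\sum_{\mathbf J}X_{\mathbf J}^{L_*}\Big\|_{\mathbb P}\lesssim n^{-\tau/2}\le n^{-\gamma}.$$

For each block, set

$$\lambda_{\mathbf J}=\max_jA_j^{1/j}\ge1.$$

Omit the block if $\lambda_{\mathbf J}>n$. Otherwise estimate it in a centered cube with side between $L_0$ and $L_*$, containing $N_{\mathbf J}\asymp(n/\lambda_{\mathbf J})^\tau$ cells. The available dose there is at least

$$cn(\lambda_{\mathbf J}/n)^{\tau\beta}\ge c\lambda_{\mathbf J}.$$

By (11), the sampling error is $O(\sigma_{\mathbf J}N_{\mathbf J}^{-1/2})$. By (16) and $\alpha<\tau/2$, the total error in estimating $X_{\mathbf J}^{L_*}$ is $O(\sigma_{\mathbf J}(\lambda_{\mathbf J}/n)^\alpha)$.

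Add these block estimates to $T_{L_*}(p)$. Different blocks may share points, since we combine them only by the triangle inequality. The resulting risk is at most a constant times

$$n^{-\gamma}+\sum_{\mathbf J}\sum_j\sigma_{\mathbf J}\min(1,A_j/n^j)^{\alpha/j}.$$

Apply (12) with $x=n^j$, exponent $\alpha/j$ and $\kappa=\gamma/j$. The required condition is $\gamma\le j^2s/D_j$. For $j=1$ it reads $\gamma\le1/2$. For $j\ge2$ it follows from

$$j^2(4s+d)-4D_j=4sj(j-2)+d(j-2)^2\ge0.$$

The risk is therefore $O(n^{-\gamma})$.

If $s\ge d/4$, then $\mathcal P_s$ is contained in $\mathcal P_{s'}$ for every $0<s'<d/4$, after enlarging the Hölder bound. Taking $s'$ close to $d/4$ gives $R_n^*\lesssim_\epsilon n^{-1/2+\epsilon}$. This completes the proof of Theorem 2.
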